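# Tail Index Estimation with Arbitrary Cosine Terms: Limits of the Density Quantile Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Parzen's tail exponent can be estimated at the root-$n$ rate when the logarithm of the slowly varying factor is a cosine sum of fixed length. We ask how long this sum may be when its $m$ frequencies are arbitrary. We assume independent data with unknown location and scale, cosine coefficients with a bounded absolute sum, and an exponent in a compact interval that includes some long tails. In the corresponding regression problem the error is $O(\sqrt{m/n})$ for every choice of frequencies. The sampling problem is much harder. For $\log n\le m\le n$ and $t=\log n/\log m$, the minimax absolute error at the worst frequencies lies between constant multiples of $t^{-(1+\eta)t}/\log n$ and $t^{-ct}/\log n$, where $\eta>0$ is arbitrary and $c>0$ is a constant. The lower bound holds even if the frequencies are known, and the upper bound holds even if they are not. Consequently, a polynomial rate can be guaranteed exactly when $m$ is at most a power of $\log n$. The root-$n$ rate is already lost at $m=(\log n)^{2+\eta}$, and $n^\eta$ terms are as costly, in order of magnitude, as an unlimited number. The unfavorable frequencies depend on $n$ and are very large.

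**Keywords.** Density quantile, Minimax lower bound, Sparse cosine series, Tail exponent.

## 1 Introduction

The weight of a distribution's tail is usually summarized by a single index. The estimators of Hill (1975) and Pickands (1975) compute this index from the extreme order statistics. Their accuracy is limited by the slowly varying factor that accompanies the power law. Hall and Welsh (1984) made this precise with a minimax lower bound, and later bounds of the same kind include those of Novak (2014) and Carpentier and Kim (2015).

Another approach is to model the slowly varying factor. Holan and McElroy (2007, 2010) start from the density-quantile function of Parzen (1979) and regress the logarithm of an estimate of it on $\log u$ and finitely many cosines. For a fixed number of cosines they obtain asymptotic normality at the root-$n$ rate. AL-Najafi and Viharos (2020) extend this to weighted least squares, and AL-Najafi, Stachó and Viharos (2021) apply the method to the quantile function. The method resembles broadband estimation of a memory parameter, for which Iouditsky, Moulines and Soulier (2001) give minimax rates over smoothness classes.

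The root-$n$ theorems just mentioned keep the regressors fixed as $n$ grows, and so leave open how large a set of cosines the method can support. The regression form suggests that $m$ cosines should inflate the variance by a factor of order at most $m$, and that the lowest frequencies should be the most harmful. We know of no earlier work that tests this suggestion for a sample from the model.

This paper shows that the suggestion is false, for all estimators, and finds what replaces it. For cosine coefficients with a bounded absolute sum and $\log n\le m\le n$, the worst set of $m$ frequencies has minimax error
$$\frac{\exp\{-\Theta(t\log t)+O(1)\}}{\log n},\qquad t=\frac{\log n}{\log m}.$$
In particular, no sample size polynomial in $m$ and $1/\delta$ ensures accuracy $\delta$ for all sets of frequencies. The reason is that a sample reveals the integral of the quantile density rather than its logarithm. A very fast cosine is averaged out after being exponentiated, so it acts as an unobserved random angle. A chain of such angles multiplies short cosine sums together, and the product can imitate $\log u$ down to a very fine scale.

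Several ingredients have precedents.

- Rapid oscillation is used to obstruct inference by Donoho (1988), Ritov and Bickel (1990), and Gupta et al. (2022).
- The creation of high-order interactions by hidden variables is familiar for Boltzmann machines (Martens et al., 2013).
- Products of dilated windows occur in filter design (Neuvo et al., 1984).
- As in Hall and Welsh (1984), we finally compare two laws that nearly agree outside the extreme tail.

Our contribution is to build such laws from very few cosines, and to prove an upper bound of the same form.

Section Two describes the model and Section Three an estimator. Section Four states the bounds, Section Five specializes them to particular values of $m$, and Section Six discusses what remains open. The proofs are collected in the appendix.

## 2 Tail Exponents and Frequency Sets

Let $X_1,\dots,X_n$ be independent with continuous distribution function $F$ and quantile function $Q$. Write $q=Q'$ for the quantile density and $fQ=1/q$ for the density-quantile function. We treat the left tail.

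Fix $R>0$ and $0\le\alpha_L<\alpha_U<\infty$ with $\alpha_U>1$, so that some long tails are allowed. For a finite set $\Lambda$ of positive integers, let $\mathcal P(\Lambda)$ consist of the laws for which $Q$ is continuously differentiable on $(0,1/2)$ and, on that interval,
$$\log fQ(u)=\alpha\log u+\theta_0+\varphi(u),\qquad \varphi(u)=2\sum_{k\in\Lambda}\theta_k\cos(2\pi ku),\tag{1}$$
with
$$\alpha\in[\alpha_L,\alpha_U],\qquad 2\sum_{k\in\Lambda}|\theta_k|\le R.\tag{2}$$
The location, the scale parameter $\theta_0$ and the right half of the law are unrestricted. Holan and McElroy use (1) with $\Lambda=\{1,\dots,p\}$. The laws in our lower bounds are symmetric, so those bounds also apply when both tails share one slowly varying factor.

For a class $\mathcal P$ of such laws, define the minimax risk
$$\mathcal R_n(\mathcal P)=\inf_{\widehat\alpha}\ \sup_{F\in\mathcal P}\ \mathbb E_F|\widehat\alpha-\alpha(F)|,$$
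where the infimum is over all estimators. Put $\mathcal P_m=\bigcup_{|\Lambda|\le m}\mathcal P(\Lambda)$ and
$$\mathcal R(n,m)=\sup_{|\Lambda|\le m}\mathcal R_n(\mathcal P(\Lambda)),\qquad \mathcal R^*(n,m)=\mathcal R_n(\mathcal P_m).$$
The frequencies are known in the first problem and unknown in the second. Thus $\mathcal R\le\mathcal R^*$, and both are nondecreasing in $m$.

**Example 1** Suppose that (1) is observed on $(0,1/2)$ in Gaussian white noise of intensity $n^{-1/2}$. The coefficient of $\log u$ on the orthonormal function $2\cos(2\pi ku)$ is $-\mathrm{Si}(\pi k)/(\pi k)$, and $\mathrm{Si}(\pi k)>1$. If $|\Lambda|\le m$, the squared distance from $\log u$ to the span of the other regressors is therefore at least
$$\sum_{k\ge1,\ k\notin\Lambda}(\pi k)^{-2}\ge\frac1{\pi^2(m+1)}.$$
Hence least squares estimates $\alpha$ without bias and with variance at most $\pi^2(m+1)/n$, for every known $\Lambda$.

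**Example 2** Take $\varphi(u)=-a\cos(2\pi Nu)-a\cos(2\pi(N+k)u)$. As $N\to\infty$, the factor $e^{-\varphi}$ in $q$ converges weakly to
$$I_0(2a\cos\pi ku)=1+\tfrac12a^2(1+\cos2\pi ku)+O(a^4),$$
where $I_\nu$ denotes the modified Bessel function. The limiting law contains the frequency $k$, which is absent from $\Lambda$. Our lower bound uses interactions of this kind, but of high order.

## 3 A Tail Exponent Estimator

For upper bounds we use the minimum distance method (Wolfowitz, 1957; Donoho and Liu, 1988). Let $F_n$ be the empirical distribution function and $\epsilon_n=\sqrt{\log n/n}$. Given a class $\mathcal P$, set
$$\mathcal C_n=\{\alpha(G):\ G\in\mathcal P,\ \|G-F_n\|_\infty<\epsilon_n\},\qquad\widehat\alpha=\sup\mathcal C_n,\tag{3}$$
with $\widehat\alpha=\alpha_L$ if $\mathcal C_n$ is empty. Each $\|G-F_n\|_\infty$ is continuous in the sample, so $\widehat\alpha$ is measurable. Massart (1990) proved that $\mathbb P(\|F_n-F\|_\infty\ge x)\le2e^{-2nx^2}$. Thus $\mathcal C_n$ contains the true exponent with probability at least $1-2n^{-2}$, uniformly over $\mathcal P$.

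## 4 Asymptotic Results

Throughout, $t=\log n/\log m$. Constants may depend on $R,\alpha_L,\alpha_U$ and, in the lower bounds, on $\eta$ or $\beta$. They never depend on $n$, $m$ or $\Lambda$. Unnumbered constants $c,C$ may change from line to line.

**Theorem 1** *(Lower Bound) For every $\eta>0$ there are $c_\eta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\log n\le m\le n$, then some set $\Lambda$ of at most $m$ frequencies satisfies*
$$\mathcal R_n(\mathcal P(\Lambda))\ \ge\ c_\eta\,\frac{t^{-(1+\eta)t}}{\log n}.$$
*Also, $\mathcal R_n(\mathcal P(\Lambda))\ge cn^{-1/2}$ for every $\Lambda$ and all $n\ge n_0$.*

The theorem covers all functions of the full sample. No choice of quantile density estimator, percentiles or weights can avoid it.

**Theorem 2** *(Upper Bound) There are $c,C>0$ such that, for all large $n$, the maximal risk of the estimator (3) over $\mathcal P$ is at most:*

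*(a) $Ct^{-ct}/\log n$, if $\mathcal P=\mathcal P_m$ and $\log n\le m\le n$;*

*(b) $C/\log n$, if $\mathcal P=\bigcup_m\mathcal P_m$;*

*(c) $n^{-1/2+o(1)}$, if $\mathcal P=\mathcal P_m$ and $m\le(\log n)^{1+o(1)}$;*

*(d) $(p\log n)^Cn^{-1/2}$, if $\mathcal P=\mathcal P(\{1,\dots,p\})$.*

By part (d), the first $m$ frequencies cost only a polynomial factor. They are therefore very far from being the worst choice, in contrast to Example 1.

To prove Theorem 1 we first need to show that fast oscillations cannot be detected even when their frequencies are known. An unknown location and scale suffice for this. For $A=(\mu,\sigma)$ write $f^A(x)=\sigma^{-1}f((x-\mu)/\sigma)$. Let $\Pi$ be uniform on $[0,1]\times[1,2]$, and put
$$M_nf(x_1,\dots,x_n)=\int\prod_{i=1}^nf^A(x_i)\,d\Pi(A).$$

**Proposition 1** *Let $f_N$ and $f$ be uniformly bounded probability densities on $\mathbb R$ whose laws converge weakly, $f_N\Rightarrow f$. Then $\|M_nf_N-M_nf\|_1\to0$ as $N\to\infty$, for each fixed $n$.*

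Next we bound the Hellinger distance $H^2(P_0,P_1)=\int(\sqrt{f_0}-\sqrt{f_1})^2$ in terms of quantile densities.

**Proposition 2** *Let $P_0,P_1$ be symmetric about zero, with continuous quantile densities $q_0(u)=u^{-\alpha_U}e^{\phi(u)}$ and $q_1=q_0e^h$ on $(0,1/2]$. Suppose $|\phi|\le R$ and $|\phi'|\le L_*$, and put*
$$\omega(u)=u^{\alpha_U}\int_u^{1/2}v^{-\alpha_U}|h(v)|\,dv.$$
*There are $c_*,C>0$, depending only on $R$ and $\alpha_U$, such that if $0<u_0<1/2$ and $|h|\le c_*$ on $[u_0,1/2]$, then*
$$H^2(P_0,P_1)\le Cu_0+C\int_{u_0}^{1/2}\left\{h(u)^2+(u^{-1}+L_*)^2\omega(u)^2\right\}du.$$

The next theorem is the main construction. It reaches the resolution $B^{-r}$ with roughly $rB\log n$ cosines, at the price of a factor of about $r^{-r}$ in amplitude.

**Theorem 3** *Fix $\beta>1$. There are $c_1,C_1,n_1>0$ with the following property. Let $n\ge n_1$, let $r\ge1$ be an integer, and let $B\ge5$ be an odd integer with*
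$$B^r\le n^5,\qquad n\le B^{r-2}r^{2r}.\tag{4}$$
*Then there is a set $\Lambda$ with $|\Lambda|\le C_1rB(\log n)^\beta$ and*
$$\mathcal R_n(\mathcal P(\Lambda))\ge\frac{(c_1/r)^r}{2\log n}.$$

Theorem 2 rests on a deterministic inequality, which shows that a factorial loss of amplitude cannot be avoided. The *spectrum* of a trigonometric polynomial is the set of integers at which its Fourier coefficient is nonzero.

**Theorem 4** *There are $C_0\ge1$ and $C,\epsilon_0>0$ with the following property. Let $F,\widetilde F$ satisfy (1) and (2), with parameters $(\alpha,\varphi)$ and $(\widetilde\alpha,\widetilde\varphi)$, and let $\|F-\widetilde F\|_\infty\le\epsilon\le\epsilon_0$. For an integer $s\ge0$, let $S$ be the union of the spectra of $\sum_{l\le s}(-\varphi)^l/l!$ and $\sum_{l\le s}(-\widetilde\varphi)^l/l!$, and let $M\ge\max(1,|S|)$. Then, for every integer $K$ with $(2M)^{C_0}\le K\le1/\epsilon$,*
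$$|\alpha-\widetilde\alpha|\le\frac C{\log K}\left\{\frac{R^{s+1}}{(s+1)!}+K^2\epsilon\log(1/\epsilon)\right\}.$$

## 5 Rates for Particular Model Sizes

**Corollary 1** *Let $m=m_n$ be any sequence of positive integers, and let $\rho_n$ denote either $\mathcal R(n,m_n)$ or $\mathcal R^*(n,m_n)$.*

*(i) If $m\le(\log n)^{1+o(1)}$, then $\rho_n=n^{-1/2+o(1)}$.*

*(ii) If $m=\lceil(\log n)^A\rceil$ with $A\ge1$, then $n^{-1/A-o(1)}\le\rho_n\le n^{-c/A+o(1)}$.*

*(iii) $\rho_n=O(n^{-\kappa})$ for some $\kappa>0$ if and only if $\log m=O(\log\log n)$.*

*(iv) $\rho_n=o(1/\log n)$ if and only if $\log m=o(\log n)$. If $m\ge n^\eta$ for a fixed $\eta>0$, then $\rho_n\asymp1/\log n$.*

Table 1 compares these rates with those of the regression in Example 1.

| Number of cosines | Regression error, any frequencies | Sampling error, worst frequencies |
|---|---|---|
| $\log n$ | $n^{-1/2+o(1)}$ | $n^{-1/2+o(1)}$ |
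| $(\log n)^A$, $A>2$ | $n^{-1/2+o(1)}$ | at least $n^{-1/A-o(1)}$ |
| $\exp\sqrt{\log n}$ | $n^{-1/2+o(1)}$ | $\exp\{-\Theta(\sqrt{\log n}\,\log\log n)\}$ |
| $n^\eta$, $0<\eta<1$ | $O(n^{-(1-\eta)/2})$ | of exact order $1/\log n$ |

Table 1: Accuracy for the tail exponent under (1) and (2).

## 6 Discussion

We have determined, under (2), how many cosines of arbitrary frequency are compatible with a polynomial rate, and how many are compatible with any improvement on $1/\log n$. The results do not conflict with limit theorems for a fixed model. They show that a well-conditioned regression design does not by itself make the tail exponent easy to estimate. The size of the frequencies must be controlled as well as their number.

Three questions remain open. First, the constants multiplying $t\log t$ in Theorems 1 and 2 differ, and our constant in Theorem 2 depends on $R$. Second, the point at which the rate $n^{-1/2+o(1)}$ breaks down is located only between $(\log n)^{1+o(1)}$ and $(\log n)^{2+o(1)}$ terms. Third, the unfavorable frequencies come from a limiting argument, and we give no upper bound on their size. We also make no claim that the estimator (3) is practical to compute.

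## Appendix

We identify $\mathbb T=\mathbb R/\mathbb Z$ with $[-1/2,1/2]$, and take Fourier transforms and coefficients with the kernel $e^{-2\pi i\xi x}$. For periodic $f$, put $\|f\|_W=\sum_k|\widehat f(k)|$. This norm is submultiplicative.

**Proof of Proposition 1.** We have
$$\|M_nf_N-M_nf\|_2^2=\iint\left\{\langle f_N^A,f_N^{A'}\rangle^n-2\langle f_N^A,f^{A'}\rangle^n+\langle f^A,f^{A'}\rangle^n\right\}d\Pi(A)\,d\Pi(A'),$$
and all the inner products are uniformly bounded. The functions $g_N=f_N-f$ are bounded in $L^2$, and $\widehat g_N\to0$ locally uniformly. Hence $g_N\to0$ weakly in $L^2$, and $\langle g_N^A,f^{A'}\rangle\to0$ for all $A,A'$.

For $v\in L^2$, Plancherel's theorem in $\mu$ gives the identity familiar from the continuous wavelet transform,
$$\int_1^2\!\!\int_{\mathbb R}|\langle g_N^{(\mu,\sigma)},v\rangle|^2d\mu\,d\sigma=\int|\widehat v(\xi)|^2\int_1^2|\widehat g_N(\sigma\xi)|^2d\sigma\,d\xi.$$
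For any $X>0$, the inner integral on the right is at most $\sup_{|\xi|\le2X}|\widehat g_N(\xi)|^2$ when $|\xi|\le X$, and at most $\|g_N\|_2^2/X$ otherwise. It therefore tends to zero uniformly in $\xi$. Taking $v=g_N^{A'}$ shows that $\langle g_N^A,g_N^{A'}\rangle\to0$ in $L^2(\Pi\times\Pi)$.

By bounded convergence, $M_nf_N\to M_nf$ in $L^2$, and so in measure. These are probability densities, so Scheffé's lemma gives convergence in $L^1$. $\square$

**Proof of Proposition 2.** Let $T=F_0\circ Q_1$, which takes values in $(0,1/2]$ on $(0,1/2]$. Then
$$T'(u)=\frac{q_1(u)}{q_0(T(u))}=\frac{f_0(Q_1(u))}{f_1(Q_1(u))}.$$
For $u\ge u_0$ we have $|Q_1(u)-Q_0(u)|\le Cu^{-\alpha_U}\omega(u)$ and $\omega(u)\le c_*u/(\alpha_U-1)$. Also $q_0\asymp u^{-\alpha_U}$ on $[u/2,\min(2u,1/2)]$. If $c_*$ is small, it follows that $u/2\le T(u)\le2u$ and $|T(u)-u|\le C\omega(u)$. Consequently $T'\le C$ and
$$|\log T'(u)|\le|h(u)|+C(u^{-1}+L_*)\,\omega(u).$$

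The half-line below $Q_1(u_0)$ contributes at most $u_0+T(u_0)\le3u_0$ to $H^2$. The interval $[Q_1(u_0),0]$ contributes
$$\int_{u_0}^{1/2}(\sqrt{T'}-1)^2\,du\le C\int_{u_0}^{1/2}(\log T')^2\,du.$$
Symmetry completes the proof. $\square$

**Proof of Theorem 3.** There are five steps. We split the logarithm into pieces at different scales and attach the pieces to auxiliary angles. We then average over the angles and show that the resulting two laws are close. Finally we replace the angles by high frequencies.

*Step 1: splitting the logarithm.* For functions on $\mathbb T$, define the submultiplicative norm
$$\|f\|_B=\sum_k|\widehat f(k)|\exp(|k/B|^{1/\beta}).$$
It satisfies $\|f\|_\infty\le\|f\|_W\le\|f\|_B$ and $\|f'\|_\infty\le CB\|f\|_B$.

Fix $\beta'\in(1,\beta)$. Call a function $\zeta$ a *bump* if it is supported in $[-2,2]$ and $|\zeta^{(l)}|\le C^{l+1}(l!)^{\beta'}$ for all $l\ge0$. Repeated integration by parts gives $|\widehat\zeta(\xi)|\le C\exp(-c|\xi|^{1/\beta'})$. The periodization of $v\mapsto\zeta(x(v-x_0))$ has Fourier coefficients of modulus $x^{-1}|\widehat\zeta(k/x)|$. Hence
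$$\text{this periodization has }\|\cdot\|_B\le C\quad\text{whenever }4\le x\le32B.\tag{A.1}$$
Choose an even bump $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Such Gevrey cutoffs exist because $\beta'>1$ (Rodino, 1993, Chapter 1).

Let $d(v)\in[0,1/4]$ be the distance from $v$ to $\{0,1/2\}$ in $\mathbb T$. Since $B$ is odd, multiplication by $B$ fixes both points, and $d(B^jv)=B^jd(v)$ when $d(v)\le1/(4B^j)$. Put
$$\ell(u)=-\log|u|,\qquad\kappa_j(u)=\chi(16B^jd(u)),\qquad w(v)=\chi(8Bd(v)).$$
Let $\ell^*(u)$ equal $r\log B$ for $|u|<1/4$ and $\log2$ otherwise. Define
$$\ell_0=(1-\kappa_1)\ell,\qquad\ell_j=(\kappa_j-\kappa_{j+1})\ell\quad(1\le j<r),\qquad\ell_r=\kappa_r\ell^*.$$
Then
$$\sum_{j=0}^r\ell_j=\ell+\kappa_r(\ell^*-\ell).\tag{A.2}$$

We rescale the pieces by setting $\psi_0=\ell_0$ and, for $1\le j\le r$,
$$\psi_j(x_0+z)=\ell_j(x_0+zB^{-j}),\qquad x_0\in\{0,1/2\},\quad|z|\le1/4.$$
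These are even functions on $\mathbb T$. We claim that
$$\|w\|_B\le C,\qquad\|\psi_j\|_B\le Cr\log B.\tag{A.3}$$

For $w$ and $\psi_r$ this follows from (A.1). For $1\le j<r$, put $\zeta(y)=-y\chi'(y)$, which is supported in $1\le|y|\le2$. Then
$$\psi_j(x_0+z)=\int_{16}^{16B}\zeta(xz)\,\ell(x_0+zB^{-j})\,\frac{dx}x.\tag{A.4}$$
At $x_0=1/2$, the functions $y\mapsto\zeta(y)\log(1/2-|y|/(xB^j))$ are bumps with uniform constants. By (A.1), this part has norm at most $C\log B$.

At $x_0=0$, write $\ell(zB^{-j})=j\log B+\log x-\log|xz|$. The three terms contribute as follows.

- The first gives $j\log B\,\{\chi(16z)-\chi(16Bz)\}$, of norm at most $Cr\log B$.
- After integration by parts, the second gives $\chi(16z)\log16-\chi(16Bz)\log(16B)+\int_{16}^{16B}\chi(xz)\,dx/x$, of norm at most $C\log B$.
- The third has norm at most $C\log B$, since $\zeta(y)\log|y|$ is a bump.

Finally, $\psi_0$ is the sum of (A.4) with $j=0$ and the fixed Gevrey function $\{1-\chi(16d)\}\ell$, whose norm is bounded uniformly in $B$. This proves (A.3).

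We need three facts about supports.

**(S1)** If $\ell_j(u)\ne0$, then $w(B^iu)=1$ for all $0\le i<j$. Indeed, for $j\ge1$ we have $d(u)<1/(8B^j)$.

**(S2)** If $w(B^iu)\ne0$ for all $0\le i<j$, then $\psi_j(B^ju)=\ell_j(u)$. Indeed, induction on $i$ gives $d(u)\le1/(4B^j)$.

**(S3)** If $j<r$ and $\psi_j(B^ju)\ne0$, then $w(B^ju)w(B^{j+1}u)=0$. Indeed, $d(B^ju)>1/(16B)$. If $w(B^ju)\neq0$, then $d(B^{j+1}u)=Bd(B^ju)>1/16\ge1/(4B)$.

*Step 2: auxiliary angles.* Put $a=c_2/r$, where the constant $c_2\le1$ is so small that $2ra\|w\|_B\le R/2$. An angle $Y\in\mathbb T$ with density proportional to $\exp(a\cos2\pi y)$ has Fourier coefficients $\lambda_\nu=I_\nu(a)/I_0(a)$. The power series of $I_\nu$ shows that $0\le\lambda_\nu\le\lambda_1$ for $\nu\ge1$, and that $\lambda:=\lambda_1\ge a/3$.

Let $\xi_j=\cos2\pi(Y_1+\dots+Y_j)$ for independent copies of $Y$, with $\xi_0=1$, and define
$$\Gamma_j(b)=\log\mathbb Ee^{b\xi_j}-\log\mathbb Ee^{-b\xi_j}=2\operatorname{artanh}\frac{\mathbb E\sinh(b\xi_j)}{\mathbb E\cosh(b\xi_j)}.$$
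An odd power of $\cos x$ is a convex combination of the functions $\cos\nu x$ with $\nu$ odd. Thus $\mathbb E\xi_j=\lambda^j$, and $0\le\mathbb E\xi_j^l\le\lambda^j$ for odd $l$. It follows that
$$\Gamma_j(b)=2\lambda^j\{b+O(|b|^3)\}$$
for complex $|b|\le1/2$, with an absolute implied constant.

By Rouché's theorem there is an absolute $c_0>0$ such that $\Gamma_j/(2\lambda^j)$ has a holomorphic inverse $G_j$ on $\{|z|<c_0\}$. It satisfies $G_j(0)=0$ and $|G_j|\le1/2$, and it is real on the real axis. Cauchy's estimates give $\|G_j(f)\|_B\le\|f\|_B/c_0$ whenever $\|f\|_B\le c_0/2$.

Set
$$\delta=\frac{(c_1/r)^r}{\log n},\qquad b_j=G_j(\delta\lambda^{-j}\psi_j),\quad0\le j\le r.$$
By (A.3) and $r\log B\le5\log n$,
$$\sum_{j=0}^r\delta\lambda^{-j}\|\psi_j\|_B\le C(r+1)(3c_1/c_2)^r.$$
The right side is as small as we wish, uniformly in $r\ge1$, if $c_1$ is small. We may therefore assume that the $b_j$ are well defined and that
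$$2ra\|w\|_B+\sum_{j=0}^r\|b_j\|_B\le R.\tag{A.5}$$
Each $b_j$ is real and even, has the same zeros as $\psi_j$, and satisfies $\Gamma_j(b_j)=2\delta\psi_j$.

Take $2r$ angles $y=(y_{p,i})$, where $p\in\{0,1\}$ and $0\le i<r$. Put $\Sigma_j=\sum_{i<j}y_{p,i}$, where $p$ is the parity of $j$. Define
$$\Phi_\pm(u,y)=\sum_{p=0}^1\sum_{i=0}^{r-1}a\,w(B^iu)\cos(2\pi y_{p,i})\ \pm\ \sum_{j=0}^rb_j(B^ju)\cos(2\pi\Sigma_j),$$
and let $Z_\pm(u)=\int_{\mathbb T^{2r}}e^{\Phi_\pm(u,y)}\,dy$.

*Step 3: an exact identity.* We show that
$$\log Z_+(u)-\log Z_-(u)=2\delta\sum_{j=0}^r\ell_j(u).\tag{A.6}$$
Fix $u$. Make the $y_{p,i}$ independent, with densities proportional to $\exp\{a\,w(B^iu)\cos2\pi y\}$. An angle whose window $w(B^iu)$ vanishes is then uniform. Up to a factor that does not depend on the sign,
$$Z_\pm(u)=\mathbb E\prod_{j=0}^r\exp\{\pm b_j(B^ju)\cos2\pi\Sigma_j\}.$$

Call $j$ *active* if $\psi_j(B^ju)\ne0$. Only active indices contribute to the product. Let $j<j'$ be consecutive active indices of the same parity $p$. The increment $\Sigma_{j'}-\Sigma_j$ contains both $y_{p,j}$ and $y_{p,j+1}$, and by (S3) one of these is uniform. So $\Sigma_{j'}$ is independent of all the earlier active sums of that parity. The two parities use disjoint sets of angles. Hence all the active $\Sigma_j$ are independent elements of $\mathbb T$, and the expectation factorizes.

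It remains to find the contribution of each $j$ to the left side of (A.6).

- If $w(B^iu)=0$ for some $i<j$, then $\Sigma_j$ is uniform and the two signs give equal factors. The contribution is zero, and $\ell_j(u)=0$ by (S1).
- Otherwise $\psi_j(B^ju)=\ell_j(u)$ by (S2). If this number is zero, so is the contribution. If it is not, the windows with $i<j$ all equal one by (S1), and the contribution is $\Gamma_j(b_j(B^ju))=2\delta\ell_j(u)$.

This proves (A.6).

*Step 4: two close laws.* Let $D=\lceil B(12\log n)^\beta\rceil$. In $\Phi_\pm$, replace $w$ and each $b_j$ by its Fourier sum over $|k|\le D$. Call the results $\overline\Phi_\pm$ and $\overline Z_\pm$, and put $K=B^r$. By (A.5),
$$|\overline\Phi_\pm|\le R,\qquad|\overline\Phi_\pm-\Phi_\pm|\le Rn^{-12},\qquad|\partial_u\overline\Phi_\pm|\le CBK.$$
The same three bounds hold for $\log\overline Z_\pm$.

Put $\alpha_-=\alpha_U$ and $\alpha_+=\alpha_U-2\delta$. For large $n$, both lie in $[\alpha_L,\alpha_U]$. Let $P_\pm$ be symmetric about zero, with quantile densities $q_\pm(u)=u^{-\alpha_\pm}\overline Z_\pm(u)$ on $(0,1/2]$. By (A.2) and (A.6),
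$$h:=\log(q_+/q_-)=2\delta\kappa_r(\ell^*-\ell)+O(n^{-12}).$$
Writing $\Delta(u)=\max\{0,\log(1/(Ku))\}$, we obtain
$$|h(u)|\le2\delta\Delta(u)+C\delta K^{-1}\mathbf 1\{u\ge1/2-1/K\}+Cn^{-12}.$$

Apply Proposition 2 with $u_0=n^{-2}$ and $L_*=CBK$. Since $\delta\log n\le c_1$, the condition $|h|\le c_*$ on $[u_0,1/2]$ holds when $c_1$ is small and $n$ is large. Because $\alpha_U>1$ and $\Delta$ is nonincreasing,
$$\omega(u)\le Cu\{\delta\Delta(u)+\delta K^{-2}+n^{-12}\}.$$
Now $\Delta$ vanishes for $u\ge1/K$, and $BK\le n^{10}$. Therefore
$$(u^{-1}+L_*)\,\omega(u)\le C\{B\delta\Delta(u)+B\delta/K+n^{-2}\}.$$
Since $\int\Delta^2=2/K$, Proposition 2 and (4) give
$$nH^2(P_+,P_-)\le C\left(n^{-1}+nB^2\delta^2/K\right)\le C(\log n)^{-2}.$$
The total variation distance between $P_+^n$ and $P_-^n$ is at most $(nH^2)^{1/2}$, and hence at most $1/4$ for large $n$.

*Step 5: from angles to frequencies.* Keep $n,r,B$ fixed. Enumerate the $2r$ angles and put
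$$\phi_{N,\pm}(u)=\overline\Phi_\pm(u,Nu,N^2u,\dots,N^{2r}u).$$
This is a real even trigonometric polynomial, and $\|\phi_{N,\pm}\|_W\le R$ by (A.5). Each of its $3r+1$ summands involves at most $2D+1$ cosines. So the positive frequencies lie in a set $\Lambda_N$, the same for both signs, with
$$|\Lambda_N|\le(3r+1)(2D+1)\le C_1rB(\log n)^\beta.$$
Let $P_{N,\pm}$ be symmetric about zero, with quantile density $u^{-\alpha_\pm}\exp\phi_{N,\pm}(u)$ on $(0,1/2]$. These laws, and all their images under changes of location and scale, belong to $\mathcal P(\Lambda_N)$ and have exponents $\alpha_\pm$.

The function $\exp\overline\Phi_\pm$ is a uniform limit of trigonometric polynomials on $\mathbb T^{1+2r}$. For a nonzero integer vector $\nu$, we have $|\sum_l\nu_lN^l|\to\infty$. The Riemann–Lebesgue lemma therefore gives $\exp\phi_{N,\pm}\to\overline Z_\pm$ in the weak-$*$ topology of $L^\infty$. Thus the quantile functions of $P_{N,\pm}$ converge pointwise to those of $P_\pm$, and the laws converge weakly. Their densities $f_{N,\pm}$ and $f_\pm$ are bounded by $e^R$.

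Mixing does not increase total variation, so $M_nf_+$ and $M_nf_-$ are within $1/4$ of each other. By Proposition 1, $M_nf_{N,+}$ and $M_nf_{N,-}$ are within $1/2$ for large $N$. For any estimator, the sum of its risks under these two mixtures is at least
$$2\delta\int\min(M_nf_{N,+},M_nf_{N,-})\ge\delta.$$
Hence $\mathcal R_n(\mathcal P(\Lambda_N))\ge\delta/2$. $\square$

**Proof of Theorem 1.** For the last assertion, apply Proposition 2 with $\phi=0$, $h(u)=2\delta\log u$, $\delta=cn^{-1/2}$ and $u_0=n^{-2}$. Both laws belong to every $\mathcal P(\Lambda)$. Here $\omega(u)\le C\delta u\log(1/u)$, so $nH^2\le C(c^2+n^{-1})$. For small $c$ and large $n$, the testing argument that ends Step 5 gives a risk of at least $\delta/2$.

For the main assertion we may assume $\eta\le1$. Suppose first that $m\le(\log n)^{2+\eta}$. Then $t\log t\ge(1-o(1))\log n/(2+\eta)$. Thus $t^{-(1+\eta)t}\le n^{-1/2}$ for large $n$, and the bound just proved suffices.

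Now suppose that $(\log n)^{2+\eta}<m\le n$. Take
$$\beta=1+\eta/4,\qquad r=\lceil(1+\eta/2)t\rceil+2,$$
and let $B$ be the largest odd integer not exceeding $m/\{C_1r(\log n)^\beta\}$, where we may assume $C_1\ge1$. For large $n$ we have $r\le\log n$, and hence $B\ge5$. Also $B^r\le m^{2t+3}\le n^5$.

Using $r\ge t$ and $\log n\le\sqrt m$, we find for large $n$ that
$$Br^2\ge\frac{c\,m}{(\log m)(\log n)^{\eta/4}}\ge m^{1-\eta/4}.$$
Therefore
$$B^{r-2}r^{2r}\ge(Br^2)^{r-2}\ge m^{(1-\eta/4)(1+\eta/2)t}\ge n,$$
and (4) holds. Theorem 3 now supplies a set of at most $m$ frequencies. Finally, $r\log(r/c_1)\sim(1+\eta/2)\,t\log t$ as $t\to\infty$. Hence $(c_1/r)^r\ge2c_\eta t^{-(1+\eta)t}$ for all $t\ge1$, with a suitable $c_\eta>0$. $\square$

**Proof of Theorem 4.** We may assume that $\delta=\alpha-\widetilde\alpha>0$. After a common change of scale,
$$q(u)=u^{-\alpha}V(u),\qquad\widetilde q(u)=\sigma u^{-\widetilde\alpha}\widetilde V(u),$$
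where $V=e^{-\varphi}$ and $\widetilde V=e^{-\widetilde\varphi}$. Both functions lie between $e^{-R}$ and $e^R$, and both have $\|\cdot\|_W\le e^R$.

For $2\epsilon\le u\le1/2-2\epsilon$ we have $Q(u-\epsilon)\le\widetilde Q(u)\le Q(u+\epsilon)$, so
$$|Q(u)-\widetilde Q(u)|\le C\epsilon u^{-\alpha}.\tag{A.7}$$
Comparing increments over $[1/8,1/4]$ gives $\sigma\asymp1$ when $\epsilon_0$ is small. Moreover, $\widetilde Q(6\epsilon)-\widetilde Q(3\epsilon)\ge Q(5\epsilon)-Q(4\epsilon)$, which gives $\epsilon^\delta\ge c$. Thus $\delta\log K\le\delta\log(1/\epsilon)\le C$, and $\delta\le1$ when $\epsilon_0$ is small.

Let $\mathcal F_K$ be the Fejér kernel, and delete from it the frequencies in $S$:
$$g(u)=\sum_{|k|<K,\ k\notin S}(1-|k|/K)\,e^{2\pi iku}.$$
This function is real and even, with $|g|\le K$ and $|g'|\le CK^2$. Consider
$$J=\int_{\mathbb T}g(u)\{V(u)-\sigma|u|^\delta\widetilde V(u)\}\,du=2\int_0^{1/2}g(u)\,u^\alpha\{q(u)-\widetilde q(u)\}\,du.$$
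The two end intervals of length $2\epsilon$ contribute at most $CK\epsilon$. On the rest we integrate by parts and use (A.7). This gives $|J|\le CK^2\epsilon\log(1/\epsilon)$.

By the definition of $S$, the function $g$ is orthogonal to the Taylor polynomials of degree $s$ of $V$ and $\widetilde V$. Its Fourier coefficients are bounded by one. Hence $|\int gV|$ and $|\int g\widetilde V|$ are at most
$$\sum_{l>s}\frac{R^l}{l!}\le\frac{e^RR^{s+1}}{(s+1)!}.$$
With $h(u)=1-|u|^\delta$, we conclude that
$$\left|\int_{\mathbb T}gh\widetilde V\right|\le C\left\{\frac{R^{s+1}}{(s+1)!}+K^2\epsilon\log(1/\epsilon)\right\}.\tag{A.8}$$

We now bound the same integral from below. The functions $\mathcal F_K$, $h$ and $\widetilde V$ are nonnegative, and $\mathcal F_K\ge4K/\pi^2$ on $|u|\le1/(2K)$. Since $\delta\log K\le C$,
$$\int_{\mathbb T}\mathcal F_Kh\widetilde V\ge c(1-K^{-\delta})\ge c\,\delta\log K.$$
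For $k\ge1$, integration by parts gives
$$\widehat h(k)=\frac\delta{\pi k}\int_0^{1/2}u^{\delta-1}\sin(2\pi ku)\,du.$$
The successive arches of the integrand alternate in sign and do not increase in size, and the first has integral at most $\pi$. Also $0\le\widehat h(0)\le\delta\int_{\mathbb T}|\log|u||\,du\le2\delta$. So $|\widehat h(k)|\le2\delta/(1+|k|)$ for all $k$.

The deleted frequencies therefore change the integral by at most
$$\sum_{k\in S}\left|\widehat{h\widetilde V}(k)\right|\le\|\widetilde V\|_W\,\sup_j\sum_{k\in S}\frac{2\delta}{1+|k-j|}\le C\delta\log(2M).$$
If $C_0$ is large and $K\ge(2M)^{C_0}$, it follows that $\int gh\widetilde V\ge c\,\delta\log K$. Comparison with (A.8) proves the theorem. $\square$

**Proof of Theorem 2.** With probability at least $1-2n^{-2}$, the set $\mathcal C_n$ contains $\alpha(F)$, and every law contributing to it is within $\epsilon=2\epsilon_n$ of $F$. On this event Theorem 4 bounds $|\widehat\alpha-\alpha|$. The complementary event adds $O(n^{-2})$ to the risk. It remains to choose $s$, $M$ and $K$.

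(a) Take $K=\lfloor n^{1/5}\rfloor$, $s=\lfloor t/(12C_0)\rfloor$ and $M=2(2m+1)^s$. For large $n$,
$$(2M)^{C_0}\le4^{C_0}n^{1/6}\le K,\qquad K^2\epsilon\log(1/\epsilon)\le n^{-1/11}.$$
Stirling's formula gives $R^{s+1}/(s+1)!\le Ct^{-ct}$. Since $t\le\log n\le m$, we also have $t^t\le m^t=n$, and so $n^{-1/11}\le t^{-t/11}$. The bound follows.

(b) Take the same $K$, with $s=0$ and $M=1$.

(c) Take $s=\lceil\log n/\log\log n\rceil$, so that $R^{s+1}/(s+1)!=n^{-1+o(1)}$. The number of sums of at most $s$ elements of $\Lambda\cup(-\Lambda)$ is at most
$$\binom{2m+s}s\le\{e(1+2m/s)\}^s=n^{o(1)}.$$
We may therefore take $M=n^{o(1)}$ and $K=\lceil(2M)^{C_0}\rceil=n^{o(1)}$.

(d) Take $s$ as in (c), $M=2sp+1$ and $K=\lceil(2M)^{C_0}\rceil$. If $K\le1/\epsilon$, Theorem 4 gives the result. Otherwise the asserted bound exceeds $\alpha_U-\alpha_L$, provided that $C$ is large. $\square$

**Proof of Corollary 1.** Part (i) combines Theorem 2(c) with the last assertion of Theorem 1. In part (ii), $t\log t\sim A^{-1}\log n$, and Theorems 1 and 2(a) apply with $\eta$ arbitrarily small.

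Part (iii) follows from (ii) and monotonicity in $m$. For necessity, pass to a subsequence along which $\log m/\log\log n\to\infty$ and let $A$ be arbitrarily large.

For (iv), take $m=\lceil n^\eta\rceil$ with $0<\eta<1$, so that $t\to1/\eta$. By Theorems 1 and 2(a), $\rho_n\log n$ is bounded away from zero and has limit superior at most $C\eta^{c/\eta}$. The latter tends to zero with $\eta$. Monotonicity in $m$ and Theorem 2(b) now give both statements. $\square$
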